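# A short proof of the stable set approximation bounds in terms of the odd cycle packing number

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let ocp(G) be the maximum number of vertex-disjoint odd cycles in an n-vertex graph G. Bock, Faenza, Moldenhauer and Ruiz-Vargas proved that the unweighted stable set problem has a polynomial-time approximation scheme if ocp(G) = o(n/log n). They also gave an O(n^{1/p})-approximation if ocp(G) ≤ n/(2δp − 1), for a positive integer p and a constant δ > 1. Their proof uses two algorithms, resting on two different theorems about graphs without short odd cycles. We derive both statements from a single counting inequality for a breadth-first search procedure. The algorithms are deterministic, and the only result we cite in the proof is that stable set can be solved efficiently in bipartite graphs.

## 1 Introduction

A set of vertices in a graph G is *stable* if it spans no edge, and the stable set problem asks for a largest such set. For every constant ε > 0, it is NP-hard to approximate the optimum within a factor n^{1−ε} [11, 16]. In bipartite graphs, by contrast, the problem reduces to matching. One measure of the distance from the bipartite case is the *odd cycle packing number* ocp(G), the maximum number of vertex-disjoint odd cycles in G. Bock, Faenza, Moldenhauer and Ruiz-Vargas showed how this parameter controls approximability.

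**Theorem 1** ([4, Theorem 1]). *The stable set problem has*

- **(a)** *a polynomial-time approximation scheme (PTAS) on the graphs with ocp(G) ≤ h(n), for every fixed function h(n) = o(n/log n);*
- **(b)** *a polynomial-time O(n^{1/p})-approximation on the graphs with ocp(G) ≤ n/(2δp − 1), for every constant δ > 1 and every positive integer p, which may depend on n.*

The proof in [4] first deletes all short odd cycles, by repeatedly computing a shortest one. It then invokes two results on graphs with no odd cycle of length at most 2k + 1.

- For (a), it uses the theorem of Győri, Kostochka and Łuczak [9] that such a graph becomes bipartite after O((n/k) log(n/k)) vertices are removed.
- For (b), it uses a lemma that finds a stable set of size Ω(n^{k/(k+1)}) in such a graph.

Neither result is proved in [4]. The simplest treatment of the pair that we know is by Har-Peled and Rahul [10]. They obtain the first from a random partition of the graph, and the second from a separate greedy algorithm.

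**Our contribution.** We prove Theorem 1 without either result, and without computing shortest odd cycles. Given a positive integer p, a single loop finds a set U that induces a bipartite graph and satisfies

$$n \le n^{1/p}\,|U| + (2p-1)\,\mathrm{ocp}(G). \tag{1}$$

A maximum stable set of G[U] then gives (b) directly, and gives (a) when p is of order (log n)/ε.

Two observations explain why this suffices. First, the PTAS needs the theorem of [9] only for k of order log n. In that range log(n/k) is no better than log n, so the work spent on the sharper bound can be saved, and plain ball growing is enough. Second, (1) bounds the *fraction* of vertices that is kept. It therefore remains useful for constant p, where the bound of [9] is vacuous, and no second argument is needed. Ball growing itself is classical (see Section 1.2). What we add is the derivation of the whole theorem from (1).

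As in [4], the algorithms need not know ocp(G), and their output certifies the approximation ratio. The running times improve by a factor n. The PTAS takes time O(n³) + f(ε), where f depends on h. The algorithm for (b) takes time O(n⁴), or O(n³) if p is given. We do not reprove the sharp bound of [9], nor the results of [4] on weights and hardness.

**Organization of the paper.** After fixing notation and discussing earlier work, we prove (1) in Section 2. Section 3 deduces Theorem 1, first part (b) and then part (a).

### 1.1 Notation

Graphs are finite, simple and undirected. The input graph is G = (V, E), and n = |V| ≥ 2 always refers to it, even after vertices have been deleted. We write G[U] for the subgraph induced by U, and α(G) for the maximum size of a stable set. A stable set S is a *ρ-approximation* if α(G) ≤ ρ|S|.

We use one standard fact: a maximum stable set of a bipartite graph with at most n vertices can be found in time O(n^{5/2}) [14, Corollary 19.3a].

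### 1.2 Related work

Growing a ball until its next layer is relatively small is a technique of Awerbuch [1], developed by Awerbuch and Peleg [2] and by Linial and Saks [12]. Steps i) and iii) of Algorithm 1 below are this technique.

Bar-Yehuda and Even [3] and Monien and Speckenmeyer [13] combined the removal of short odd cycles with breadth-first layering in order to approximate vertex cover. Denley [6] and Shearer [15] gave further bounds on stable sets in graphs without short odd cycles. The work closest to ours is that of Har-Peled and Rahul [10]. They also make a graph bipartite by separating it into clusters of small radius, and their greedy algorithm also compares the sizes of consecutive layers.

When ocp(G) is bounded by a constant, Fiorini, Joret, Weltge and Yuditsky [8] solve the stable set problem exactly in polynomial time. Approximation schemes for an induced variant of the parameter are studied in [5, 7].

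## 2 A large bipartite subgraph

The following algorithm repeatedly looks at a ball that grows slowly. If the ball is bipartite, it is kept and its neighbors are discarded. Otherwise, the ball contains a short odd cycle, which is discarded.

> **Algorithm 1: Finding an induced bipartite subgraph**
>
> **Input:** a graph G and an integer p ≥ 1.
> **Output:** a set U ⊆ V.
>
> 1. Start with G′ = G and U = ∅.
> 2. While G′ has a vertex v:
>
>    i) Build a breadth-first search tree from v in G′. Let B_i be the set of vertices at distance at most i from v in G′. Choose r ∈ {0, …, p − 1} minimizing |B_{r+1}|/|B_r|.
>
>    ii) If an edge joins two vertices of B_r at the same distance from v, delete from G′ the vertices of the cycle that this edge forms with the tree.
>
>    iii) Otherwise, add B_r to U and delete B_{r+1} from G′.
>
> 3. Return U.

**Lemma 2.** *For every graph G and every integer p ≥ 1, Algorithm 1 runs in time O(n³), the graph G[U] is bipartite, and (1) holds.*

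*Proof.* Each iteration deletes at least one vertex. It takes time O(n²), since the balls stop growing by radius n − 1 and so only radii r < n need to be examined. This gives the running time.

In Step iii), the parity of the distance from v is a proper 2-coloring of G[B_r]. All neighbors of B_r in G′ lie in B_{r+1} and are deleted. So the balls added to U are disjoint and no edge joins two of them. Hence G[U] is bipartite.

To prove (1), we count the deleted vertices. The p ratios in Step i) have product |B_p|/|B_0| ≤ n, so the smallest one satisfies |B_{r+1}| ≤ n^{1/p}|B_r|. Thus Step iii) deletes at most n^{1/p}|U| vertices in total.

In Step ii), the two ends of the edge are at the same distance j ≤ r from their lowest common ancestor in the tree. The cycle therefore has odd length 2j + 1 ≤ 2p − 1. The deleted cycles are vertex-disjoint, so Step ii) deletes at most (2p − 1) ocp(G) vertices in total.

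Since all n vertices are eventually deleted, (1) follows. ∎

## 3 Stable set

For both parts of Theorem 1, we run Algorithm 1 and compute a maximum stable set S of the bipartite graph G[U]. This takes time O(n³). One color class of G[U] contains at least half of U, and any stable set of G has at most |S| vertices in U. Hence

$$|S| \ge \tfrac12 |U| \qquad\text{and}\qquad \alpha(G) \le |S| + (n-|U|). \tag{2}$$

The second inequality bounds α(G) in terms of the output alone, and so certifies the quality of S.

### 3.1 An O(n^{1/p})-approximation

**Theorem 3.** *Let δ > 1, let p be a positive integer, and suppose that ocp(G) ≤ n/(2δp − 1). Then*

$$\alpha(G) \le \frac{2\delta}{\delta-1}\, n^{1/p}\,|S|.$$

*Proof.* As 2δp − 1 ≥ δ(2p − 1), we have (2p − 1) ocp(G) ≤ n/δ. By (1) and (2),

$$(1-1/\delta)\,n \le n^{1/p}|U| \le 2n^{1/p}|S|.$$

The claim follows from α(G) ≤ n. ∎

This proves Theorem 1(b). If p is not given, we try p = 1, …, n and keep the largest stable set, in total time O(n⁴). Larger values are unnecessary. Indeed, if the hypothesis holds for some p > n, then ocp(G) = 0. The run with p = n then always finds the ratio 1, so it returns U = V and an optimal S.

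### 3.2 A PTAS for ocp = o(n/log n)

We now choose p so that n^{1/p} is close to 1. Inequality (1) then says that U contains almost every vertex.

> **Algorithm 2: Approximation scheme**
>
> **Input:** a graph G and a parameter 0 < ε ≤ 1.
> **Output:** a stable set of G.
>
> 1. Compute U and S as above, with p = ⌈6/ε⌉ · ⌈log₂ n⌉.
> 2. If n − |U| ≤ ε|S|, return S.
> 3. Otherwise, return a maximum stable set of G, found by exhaustive search.

**Theorem 4.** *Algorithm 2 returns a (1 + ε)-approximation on every graph. For each fixed h(n) = o(n/log n), there is a function f such that it runs in time O(n³) + f(ε) on the graphs with ocp(G) ≤ h(n).*

*Proof.* The approximation ratio follows from (2). It remains to show that Step 3 is reached only on graphs of bounded size.

Bernoulli's inequality gives (1 + ε/6)^{⌈6/ε⌉} ≥ 2, so n^{1/p} ≤ 1 + ε/6. Since p = O((log n)/ε) and h(n) = o(n/log n), there is an n₀, depending only on ε and h, such that (2p − 1)h(n) ≤ εn/6 for all n ≥ n₀. For these n, inequality (1) yields

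$$n-|U| \le \frac{\varepsilon}{6}|U| + \frac{\varepsilon}{6}n \le \frac{\varepsilon n}{3}.$$

In particular |U| ≥ 2n/3, and so |S| ≥ n/3 by (2). Therefore n − |U| ≤ ε|S|, and the algorithm stops in Step 2. Exhaustive search is thus used only when n < n₀, where its cost is bounded in terms of ε and h. ∎

This proves Theorem 1(a) and completes the proof of Theorem 1.
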